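# An elementary proof that a two-stage design asymptotically attains the minimal ranking bound in sensitivity analysis of stochastic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** To estimate the Sobol indices of a stochastic model, a computing budget has to be shared between explorations of the inputs and repetitions of the model. Mazo bounded the error made in ranking the inputs and showed that a two-stage procedure asymptotically attains the minimum of that bound. His proof goes through a central limit theorem for triangular arrays. A direct proof is given here, from one algebraic identity, elementary moment computations and Markov's inequality. The indices are assumed to be distinct and the output to have a finite eighth moment, which is weaker than the original envelope condition. The selected number of repetitions is shown to minimize the bound exactly, outside an event whose probability is bounded explicitly. Short proofs of Mazo's two central limit theorems are also given, under moment and nondegeneracy conditions.

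**Key words.** Sobol index, stochastic model, nested Monte-Carlo, budget allocation, two-stage procedure.

**AMS subject classifications.** 62G20, 65C05

## 1. Introduction

Sobol indices [8] measure the share of the variance of an output that is due to each input. When the model is stochastic, their estimation calls for two nested loops: $n$ points of the input space are explored and the model is repeated $m$ times at each of them. The budget fixes the product $nm$, and it remains to choose $m$.

Mazo [5] bounded the expected error on the ranks of the inputs by $v(m)/T$, where $T$ is the budget and $v$ depends on unknown moments of the model. He proposed to spend $K$ calls on estimating the minimizer of $v$ and the other $T-K$ calls on the indices. His main result [5, Theorem 3.7] is that the resulting bound is optimal up to a factor $1+o_P(1)$, provided that both loops of the first stage grow and $K/T\to0$. All references to statements of [5] are to its third version. A revision appeared as [6]; its text is not used here.

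The proof in [5] has many layers. The estimators are encoded by matrices and their moments are studied by counting tuples of indices. The Lindeberg–Feller theorem and two Taylor expansions then give the limit law of the first-stage estimator. Consistency is deduced from that law, carried through a rounding map, and inserted in a last Taylor expansion.

None of these limit arguments is needed. Whether $d$ repetitions are better than $d'$ depends only on the position of one number $r$ relative to the integer $dd'$. Thus all comparisons are decided correctly once $r$ is known to a fixed precision, and Markov's inequality provides that precision. For distinct indices and an output with a finite eighth moment, this yields Mazo's theorem together with a finite-sample bound.

Several ingredients come from earlier work. The procedure, the bound $v$ and the idea of exploiting the discreteness of the rounding thresholds are from [5]. Rounding an optimal subsample size by comparing its square with a product of neighboring integers is classical in two-stage sampling [1, Chapter 10]. A first stage was used to choose the inner sample size of a nested simulation in [9], and error bounds of order $n^{-1/2}+m^{-1}$ are familiar in that field [2]. Allocation for the mean squared error of Sobol estimators, a different criterion, is treated in [4, 10]. Asymptotic normality of Sobol estimators with perturbed outputs was established in [3]. The device used for it below, comparison with a mean-square limit, is standard.

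Section 2 sets the notation and Section 3 states the main theorem. Section 4 states the two central limit theorems of [5] under weaker assumptions; the main theorem does not depend on them. Section 5 is a discussion. Appendix A proves the results of Section 3 and Appendix B those of Section 4. No result of [5] is used in the proofs.

## 2. Stochastic models and their sensitivity indices

### 2.1. The model

The output is $Y=f(X,Z)$, where the inputs $X=(X_1,\dots,X_p)$ and the hidden noise $Z$ are mutually independent. Put $g(x)=\mathrm E f(x,Z)$. It is assumed throughout that $\mathrm EY^4<\infty$ and $\operatorname{Var}g(X)>0$.

The assumption made in [5] is
$$|f(x,z)|\le F(x)\ \text{ for all }x,z,\qquad \mathrm EF(X)^8<\infty. \tag{2.1}$$
It implies $\mathrm EY^8<\infty$, the strongest moment condition used below. The converse fails, for instance for the linear model with Gaussian noise tested in [5, Section 5.1].

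### 2.2. The Monte-Carlo sample

An exploration starts from a pair $\mathbf X=(X,\tilde X)$ of independent copies of the input. Let $\tilde X_{-0}=X$ and, for $1\le j\le p$, let $\tilde X_{-j}$ be $\tilde X$ with its $j$th component replaced by $X_j$. The outputs of the exploration are
$$Y_j^{(k)}=f(\tilde X_{-j},Z_j^{(k)}),\qquad 0\le j\le p,\quad 1\le k\le m,$$
where the $Z_j^{(k)}$ are independent copies of $Z$, independent of $\mathbf X$. Write $Y_j=Y_j^{(1)}$ and
$$\mu_j=\mathrm E[Y_j|\mathbf X]=g(\tilde X_{-j}),\qquad \sigma_j^2=\operatorname{Var}[Y_j|\mathbf X].$$
Every output has the law of $Y$, and the outputs are independent given $\mathbf X$.

A sample of design $(n,m)$ consists of $n$ independent explorations and costs $(p+1)nm$ calls. A bar denotes an average over the $m$ repetitions of one exploration, as in $\overline{Y_0Y_j}=m^{-1}\sum_kY_0^{(k)}Y_j^{(k)}$. Brackets $\langle\cdot\rangle$ denote an average over the $n$ explorations.

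### 2.3. The indices and their estimators

For $1\le j\le p$ put $D_j=\mathrm E\mu_0\mu_j=\mathrm E\big(\mathrm E[Y|X_j]^2\big)$. The indices of the first and second kind are
$$S_j'=\frac{D_j-(\mathrm EY)^2}{\operatorname{Var}Y},\qquad S_j''=\frac{D_j-(\mathrm EY)^2}{\operatorname{Var}g(X)}.$$
With $\widehat D_j=\langle\bar Y_0\bar Y_j\rangle$, they are estimated by
$$\widehat S_j'=\frac{\widehat D_j-\langle\bar Y_0\rangle^2}{\langle\overline{Y_0^2}\rangle-\langle\bar Y_0\rangle^2},\qquad \widehat S_j''=\frac{\widehat D_j-\langle\bar Y_0\rangle^2}{\langle(\bar Y_0)^2\rangle-\langle\bar Y_0\rangle^2}.$$
A ratio of statistics is set to zero when its denominator vanishes.

## 3. Selecting the number of repetitions

In this section $p\ge2$ and $D_1,\dots,D_p$ are distinct. These conditions are implicit in [5], where they are needed for the constant $L$ below to be defined.

### 3.1. The bound to be minimized

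For a budget $T$, the admissible values of $m$ form the set $\operatorname{div}_p(T)$ of divisors of the integer $T/(p+1)$. The miss-ranking error of the design with $m$ repetitions is
$$\operatorname{MRE}(T,m)=\mathrm E\sum_{j=1}^p|\widehat R_j-R_j|,\qquad R_j=\sum_{i=1}^p\mathbf 1(D_i\le D_j),\quad \widehat R_j=\sum_{i=1}^p\mathbf 1(\widehat D_i\le\widehat D_j).$$
Put
$$a=\sum_{j=1}^p\operatorname{Var}(\mu_0\mu_j),\qquad b=\sum_{j=1}^p\mathrm E(\mu_0^2\sigma_j^2+\mu_j^2\sigma_0^2),\qquad c=\sum_{j=1}^p\mathrm E\sigma_0^2\sigma_j^2,$$
and
$$v(m)=(p+1)L\Big(am+b+\frac cm\Big),\qquad L=\frac{4(p-1)}{\min_{i<j}|D_i-D_j|^2}.$$
The next proposition explains the interest of $v$. Its inequality is [5, Proposition 3.1].

**Proposition 3.1.** *It holds that $a>0$ and $\operatorname{MRE}(T,m)\le v(m)/T$ for all $m\in\operatorname{div}_p(T)$.*

Let $m_T^\dagger$ be any minimizer of $v$ on $\operatorname{div}_p(T)$. Put $r=c/a$ and $m^*=\sqrt r$.

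### 3.2. Mazo's procedure

Let $d_1<\dots<d_q$ be the elements of $\operatorname{div}_p(T)$. For $x\ge0$, let $\varphi_T(x)$ be the first $d_l$ such that $d_ld_{l+1}>x^2$, or $d_q$ if there is none. This is the rounding map of [5], extended to $x=0$.

**Stage 1.** Draw a sample of design $(n_0,m_0)$, at a cost $K=(p+1)n_0m_0<T$. In each exploration compute
$$P_j=\overline{Y_0Y_j},\qquad s_j^2=\overline{Y_j^2}-(\bar Y_j)^2,\qquad Q_j=s_0^2s_j^2 .$$
Then put
$$\widehat a=\sum_{j=1}^p\big(\langle P_j^2\rangle-\langle P_j\rangle^2\big),\qquad \widehat c=\sum_{j=1}^p\langle Q_j\rangle,\qquad \widehat m_K^*=\sqrt{\widehat c/\widehat a}.$$

**Stage 2.** Estimate the indices with the remaining $T-K$ calls and $\widehat m_{T-K}^\dagger=\varphi_{T-K}(\widehat m_K^*)$ repetitions.

Expanding $Q_j$ gives the four terms (3.4)–(3.7) of [5], so the estimator is the same as there. Given the first stage, the miss-ranking error of the second is at most $v(\widehat m^\dagger_{T-K})/(T-K)$.

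### 3.3. Optimality

Let $\delta$ be the distance from $r$ to the nearest integer *other than $r$*. Thus $0<\delta\le1$ in all cases.

**Theorem 3.2.** *Assume $\mathrm EY^8<\infty$ and put $M=(\mathrm EY^8)^{1/2}$. For all $n_0$, $m_0$ and $T$ as above,*
$$P\Big(v(\widehat m_{T-K}^\dagger)\ne v(m_{T-K}^\dagger)\Big)\le\frac{p(1+r)M}{a\delta}\Big(\frac4{\sqrt{n_0}}+\frac3{m_0}\Big). \tag{3.1}$$
*In particular, if $n_0\to\infty$, $m_0\to\infty$ and $K/T\to0$, then*
$$\frac1{T-K}\,v(\widehat m_{T-K}^\dagger)=\frac1T\,v(m_{T-K}^\dagger)\,(1+o_P(1)). \tag{3.2}$$

Since (2.1) implies $\mathrm EY^8<\infty$, this contains [5, Theorem 3.7]. No relation between the rates of $n_0$ and $m_0$ is required. The case $c=0$ and the case where $v$ has two minimizers are both covered.

When the minimizer is unique, (3.1) also bounds $P(\widehat m_{T-K}^\dagger\ne m_{T-K}^\dagger)$, which gives [5, Proposition 3.6] in that case. That proposition can fail when there are two minimizers; see Remark 4.3.

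## 4. Limit laws of the estimators

In this section the $D_j$ need not be distinct. Denote by $\mathbf S'$, $\mathbf S''$, $\widehat{\mathbf S}'$ and $\widehat{\mathbf S}''$ the vectors of indices and of their estimators. Put $V=\operatorname{Var}g(X)$ and $\tau=\mathrm E\sigma_0^2$.

**Theorem 4.1.** *Assume $\mathrm EY^4<\infty$ and $V>0$. If $n\to\infty$ with $m$ fixed, then*
$$\sqrt n\begin{pmatrix}\widehat{\mathbf S}'-\mathbf S'\\[2pt] \widehat{\mathbf S}''-\mathbf S''\big[1-\frac{\tau}{\tau+mV}\big]\end{pmatrix}\xrightarrow{d}N(0,\Xi_m)$$
*for some covariance matrix $\Xi_m$. These matrices have a limit $\Xi_\infty$. If $n$ and $m$ both go to infinity, the same convergence holds with $\Xi_\infty$.*

**Theorem 4.2.** *Assume $\mathrm EY^8<\infty$ and $a>0$. Put*
$$\rho(m_0)=\Big(1-\frac1{m_0}\Big)\sqrt{\frac{c}{a+(b+c)/m_0}}=m^*-\frac{m^*}{m_0}\Big(1+\frac{b+c}{2a}\Big)+O(m_0^{-2}).$$
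*If $n_0\to\infty$ with $m_0$ fixed, then $\sqrt{n_0}\,(\widehat m_K^*-\rho(m_0))\xrightarrow{d}N(0,\gamma_{m_0}^2)$ for some $\gamma^2_{m_0}\ge0$. These variances have a limit $\gamma_\infty^2$. If $n_0$ and $m_0$ both go to infinity, the same convergence holds with $\gamma_\infty^2$.*

These statements contain Theorems 4.1 and 3.4 of [5], and the second makes the bias explicit. Both biases are of order at most the inverse of the number of repetitions. Hence the centerings can be replaced by $\mathbf S''$ and $m^*$ when $\sqrt n/m\to0$ and $\sqrt{n_0}/m_0\to0$, respectively.

*Remark 4.3.* Take $Y=X_1+2X_2+\lambda Z$, with standard normal inputs and $Z$ uniform on $\{-1,1\}$. Condition (2.1) holds, $a$ does not depend on $\lambda$ and $c=2\lambda^4$. Choose $\lambda$ so that $r=2$, and let $(T-K)/3$ be even. Then $1$ and $2$ both minimize $v$, and $\varphi_{T-K}(m^*)=2$. If $m_0\to\infty$ and $\sqrt{n_0}/m_0\to\infty$, Theorem 4.2 gives $\widehat m_K^*<\sqrt2$, and hence $\widehat m_{T-K}^\dagger=1$, with probability going to one. So the procedure need not find the minimizer $\varphi_{T-K}(m^*)$ singled out in [5]. This is why (3.1) compares values of $v$.

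## 5. Discussion

The optimality of the two-stage procedure has been reduced to locating one ratio among the integers. The argument also quantifies the role of $K$, a question raised in [5, Section 6]. Under the assumptions of Theorem 3.2, with $n_0$ of order $K^{2/3}$ and $m_0$ of order $K^{1/3}$, the bound obtained equals $v(m^\dagger_{T-K})/T$ times $T/(T-K)$, outside an event of probability $O(K^{-1/3})$.

Two features of the original theorem remain. First, optimality refers to the bound $v$, not to the miss-ranking error itself. Second, the benchmark is the best divisor for the budget $T-K$. Note also that the constant in (3.1) depends on the model and is large when $r$ is close to an integer without being one.

## Appendix A. Proofs for Section 3

**Proof of Proposition 3.1.** Given $X_j$, the variables $\mu_0$ and $\mu_j$ are independent and have the same law. By Jensen's inequality,
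$$\mathrm E\mu_0^2\mu_j^2=\mathrm E\big(\mathrm E[\mu_0^2|X_j]^2\big)\ge(\mathrm E\mu_0^2)^2\ge D_j^2 .$$
If $a=0$, the two ends are equal for every $j$. Since $D_j\ge0$, all the $D_j$ then equal $\mathrm E\mu_0^2$, which is excluded.

Given $\mathbf X$, the averages $\bar Y_0$ and $\bar Y_j$ are independent. Hence $\mathrm E\widehat D_j=D_j$ and $\mathrm E[(\bar Y_0\bar Y_j)^2|\mathbf X]=(\mu_0^2+\sigma_0^2/m)(\mu_j^2+\sigma_j^2/m)$. With $e_j=\widehat D_j-D_j$, this gives
$$\sum_{j=1}^p\mathrm Ee_j^2=\frac1n\Big(a+\frac bm+\frac c{m^2}\Big)=\frac{v(m)}{LT}.$$
The rest follows the argument of [5]. For $i\ne j$, the indicators $\mathbf 1(\widehat D_i\le\widehat D_j)$ and $\mathbf 1(D_i\le D_j)$ differ only if $|e_i-e_j|\ge|D_i-D_j|$. This event has probability at most $2(\mathrm Ee_i^2+\mathrm Ee_j^2)/|D_i-D_j|^2$. Summing over ordered pairs yields $\operatorname{MRE}(T,m)\le L\sum_j\mathrm Ee_j^2$. ∎

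**Proof of Theorem 3.2.** Put $\widehat r=(\widehat m_K^*)^2$.

*Step 1: if $|\widehat r-r|<\delta$, the choice is optimal.* Let $h_x(m)=m+x/m$, so that $v$ is an increasing affine function of $h_r$. For positive integers $d<d'$,
$$h_x(d')-h_x(d)=\frac{d'-d}{dd'}\,(dd'-x). \tag{A.1}$$
The products of consecutive elements of $\operatorname{div}_p(T-K)$ increase. By (A.1), $h_{\widehat r}$ is therefore nonincreasing on this set up to $\widehat m_{T-K}^\dagger$ and increasing afterwards. So $\widehat m_{T-K}^\dagger$ minimizes $h_{\widehat r}$.

Suppose $|\widehat r-r|<\delta$. For every integer $N\ne r$, the numbers $N-r$ and $N-\widehat r$ have the same nonzero sign. By (A.1), every strict inequality between two values of $h_r$ at positive integers also holds for $h_{\widehat r}$. A minimizer of $h_{\widehat r}$ is thus a minimizer of $h_r$, and $v(\widehat m_{T-K}^\dagger)=v(m_{T-K}^\dagger)$.

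*Step 2: the error on $a$ and $c$.* Given $\mathbf X$, the variable $P_j$ is an average of $m_0$ independent terms with mean $\mu_0\mu_j$ and variance $\mu_0^2\sigma_j^2+\mu_j^2\sigma_0^2+\sigma_0^2\sigma_j^2$. Given $\mathbf X$, the empirical variances $s_0^2$ and $s_j^2$ are independent, with means $(1-1/m_0)\sigma_0^2$ and $(1-1/m_0)\sigma_j^2$. Hence
$$\sum_{j=1}^p\operatorname{Var}P_j=a+\frac{b+c}{m_0},\qquad \sum_{j=1}^p\mathrm EQ_j=\Big(1-\frac1{m_0}\Big)^2c. \tag{A.2}$$
Since $c\le b+c\le\sum_j\mathrm E(Y_0Y_j)^2\le pM$, these two sums differ from $a$ and $c$ by at most $3pM/m_0$ in total.

Write $\|\cdot\|_t$ for the $L^t$ norm. The inequalities of Minkowski and Cauchy–Schwarz, with $0\le s_j^2\le\overline{Y_j^2}$, give $\|P_j\|_4\le\sqrt M$ and $\|Q_j\|_2\le M$. An average of $n_0$ independent copies of a variable $W$ has standard deviation at most $\|W\|_2/\sqrt{n_0}$. Therefore
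$$\mathrm E|\langle P_j^2\rangle-\mathrm EP_j^2|\le\frac M{\sqrt{n_0}},\qquad \mathrm E|\langle Q_j\rangle-\mathrm EQ_j|\le\frac M{\sqrt{n_0}},$$
$$\mathrm E|\langle P_j\rangle^2-(\mathrm EP_j)^2|\le\|\langle P_j\rangle-\mathrm EP_j\|_2\,\|\langle P_j\rangle+\mathrm EP_j\|_2\le\frac{2M}{\sqrt{n_0}}.$$
Adding up, $\Delta=|\widehat a-a|+|\widehat c-c|$ satisfies
$$\mathrm E\Delta\le pM\Big(\frac4{\sqrt{n_0}}+\frac3{m_0}\Big). \tag{A.3}$$

*Step 3: conclusion.* Suppose $(1+r)\Delta<a\delta$. Since $c=ra$ and $\delta\le1$,
$$|\widehat c-r\widehat a|+\delta|\widehat a-a|\le(1+r)\Delta<a\delta,$$
so that $|\widehat c-r\widehat a|<\delta\widehat a$. Thus $\widehat a>0$ and $|\widehat r-r|<\delta$. By Step 1, the probability in (3.1) is at most $P((1+r)\Delta\ge a\delta)$. Markov's inequality and (A.3) give (3.1).

Outside the event in (3.1), the left-hand side of (3.2) equals $T^{-1}v(m_{T-K}^\dagger)$ times $(1-K/T)^{-1}$. This proves (3.2). ∎

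## Appendix B. Proofs for Section 4

Each exploration may be given an infinite sequence of repetitions, of which the first $m$ are used. All values of $m$ then live on one probability space. Let $W$ be $Y_j$, $Y_j^2$ or $Y_0Y_j$, and suppose $\|W\|_t<\infty$ for some $t\ge2$. Then
$$\overline W\to\mathrm E[W|\mathbf X]\quad\text{in }L^t\text{ as }m\to\infty. \tag{B.1}$$
Indeed, if $|W|\le B$, the $t$th absolute moment of the difference is at most $(2B)^{t-2}B^2/m$. In general, truncating $W$ at level $B$ changes the difference by at most $2\|W\mathbf 1(|W|>B)\|_t$ in $L^t$, uniformly in $m$. Recall also that the product of two sequences converging in $L^{2t}$ converges in $L^t$.

**Lemma B.1.** *Let $\xi_m$, $1\le m\le\infty$, be square-integrable random vectors computed from one exploration, with $\xi_m\to\xi_\infty$ in $L^2$. Let $n\to\infty$, and let $m$ either be fixed at $\ell$ or go to $\ell=\infty$. If $\psi$ is continuously differentiable near $\mathrm E\xi_\ell$, with Jacobian matrix $\dot\psi$, then*
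$$\sqrt n\big(\psi(\langle\xi_m\rangle)-\psi(\mathrm E\xi_m)\big)\xrightarrow dN(0,\Gamma_\ell),\qquad \Gamma_\ell=\dot\psi(\mathrm E\xi_\ell)\operatorname{Cov}(\xi_\ell)\,\dot\psi(\mathrm E\xi_\ell)^\top.$$
*If $\ell=\infty$, then moreover $\Gamma_m\to\Gamma_\infty$.*

*Proof.* The explorations are independent, so
$$\mathrm E\big|\sqrt n\,\langle\xi_m-\mathrm E\xi_m\rangle-\sqrt n\,\langle\xi_\ell-\mathrm E\xi_\ell\rangle\big|^2\le\mathrm E|\xi_m-\xi_\ell|^2\to0.$$
The ordinary central limit theorem for $\xi_\ell$ thus gives $\sqrt n\,\langle\xi_m-\mathrm E\xi_m\rangle\xrightarrow dN(0,\operatorname{Cov}\xi_\ell)$. Both $\langle\xi_m\rangle$ and $\mathrm E\xi_m$ go to $\theta=\mathrm E\xi_\ell$ in probability. As $x,y\to\theta$, one has $\psi(x)-\psi(y)=\dot\psi(\theta)(x-y)+o(|x-y|)$. The limit law follows by Slutsky's lemma [7, Chapter 1]. The last claim holds because convergence in $L^2$ entails that of means and covariances. ∎

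**Proof of Theorem 4.1.** Take
$$\xi_m=\big(\bar Y_0\bar Y_1,\dots,\bar Y_0\bar Y_p,\ \bar Y_0,\ \overline{Y_0^2},\ (\bar Y_0)^2\big).$$
By (B.1), $\bar Y_j$ converges in $L^4$ and $\overline{Y_0^2}$ in $L^2$. Hence $\xi_m$ converges in $L^2$. Its mean is
$$\mathrm E\xi_m=\big(D_1,\dots,D_p,\ \mathrm EY,\ \mathrm EY^2,\ \mathrm Eg(X)^2+\tau/m\big).$$
The estimators form the vector $\psi(\langle\xi_m\rangle)$, where $\psi(x_1,\dots,x_p,u,y,z)$ has components $(x_j-u^2)/(y-u^2)$ and $(x_j-u^2)/(z-u^2)$. At $\mathrm E\xi_m$, for $m\le\infty$, the denominators are $V+\tau$ and $V+\tau/m$, which are positive. Moreover $\psi(\mathrm E\xi_m)$ consists of $\mathbf S'$ and $\mathbf S''V/(V+\tau/m)$, which is the stated centering. Lemma B.1 applies. ∎

**Proof of Theorem 4.2.** If $c=0$ or $m_0=1$, the nonnegative variables $Q_j$ have mean zero by (A.2). Then $\widehat m_K^*=\rho(m_0)=0$ almost surely, and the claims hold with variance zero.

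Otherwise take $\xi_{m_0}=(P_j,P_j^2,Q_j)_{1\le j\le p}$. By (B.1), $P_j$ and $\overline{Y_j^2}$ converge in $L^4$ and $\bar Y_j$ in $L^8$. So $s_j^2$ converges in $L^4$ and $\xi_{m_0}$ in $L^2$. We have $\widehat m_K^*=\psi(\langle\xi_{m_0}\rangle)$ with
$$\psi\big((x_j,y_j,z_j)_j\big)=\sqrt{\frac{\sum_jz_j}{\sum_j(y_j-x_j^2)}}.$$
By (A.2), both sums are positive at $\mathrm E\xi_{m_0}$ for $2\le m_0\le\infty$, and $\psi(\mathrm E\xi_{m_0})=\rho(m_0)$. Lemma B.1 applies. The expansion of $\rho$ follows from $(1+t)^{-1/2}=1-t/2+O(t^2)$. ∎
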